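# Automatic Privacy: When Truthfulness Implies Differential Privacy in Epsilon Voting

Claude

*Autonomous unpublished manuscript*

***Abstract*—In epsilon voting, each of $n$ users names one privacy parameter from a finite ballot, and a chooser mechanism draws the value to be deployed. The chooser is asked to be both truthful and private. Privacy is known to imply approximate truthfulness, and we ask when the converse holds. For every preference domain that meets a mild richness condition, there is a single obstruction, which we call a *referendum*: two distinct lotteries and a division of the ballot into two sides, such that the users on each side weakly prefer their side's lottery. If there is no referendum, every anonymous chooser under which a lie gains at most $\gamma$ is $(0,\delta)$ differentially private with $\delta\le C(\gamma+1/n)^\alpha$, where $C,\alpha>0$ depend only on the domain. If there is one, truthful anonymous choosers can leak a constant amount for every $n$. For users who value their favorite at $1$ and everything else between $0$ and $\eta$, we find the threshold in $\eta$ between the two cases. On three-value ballots we also find the optimal exponent, which takes every value in $(0,1)$ as $\eta$ varies.**

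## I. Introduction

A differentially private system [2] needs a value for its parameter $\epsilon$. Kohli and Laskowski [1] propose to let the users vote on it. Because a vote for strong privacy may itself be sensitive, they ask for a chooser mechanism that is private, as well as truthful and anonymous. They characterize such mechanisms for unrestricted and for single-peaked preferences.

Privacy plays very different roles in these two cases. With single-peaked preferences it is a real constraint: the median is truthful and anonymous, yet one vote can change its output with certainty. With unrestricted preferences over at least three values, privacy is needed only in the last step of their proof. By then, truthfulness and anonymity have already forced each vote to move at most $1/n$ of the probability. A designer who cared only about incentives would have protected the voters by accident.

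This accident suggests a converse to a basic observation of McSherry and Talwar [3]. They note that a user who cannot affect the outcome much cannot gain much by lying. In the other direction there is no obvious reason for an implication, since a user can have great power and no wish to misuse it. This leads to our research question:

> *For which user preferences is every truthful, anonymous chooser automatically private, and how private must it be?*

Our first contribution answers the first half for all *rich* domains, meaning that no two distinct lotteries leave all users with a given favorite indifferent. Privacy is automatic exactly when the domain admits no referendum (Theorem 1). In that case the total variation distance by which one vote can move the output is at most $C(\gamma+1/n)^\alpha$, where $\gamma$ bounds the gain from lying. For anonymous choosers on these domains, vanishing incentives to lie and vanishing leakage are therefore equivalent as $n$ grows. Pure differential privacy follows if the chooser's probabilities are bounded away from zero, or after a small addition of phantom votes (Corollary 1).

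Our second contribution concerns the rate. Suppose users value their favorite at $1$ and each of the other $k-1$ values in $[0,\eta]$. Privacy is automatic exactly when $\eta>1/\lceil k/2\rceil$. The rate $1/n$ of the unrestricted domain fails for every $\eta<1$. For $k=3$ and $1/2<\eta<1$, the worst leakage is $\Theta((\gamma+1/n)^{\alpha(\eta)})$, where $\alpha(\eta)$ solves an explicit equation (Theorem 3). For example, $\alpha(3/4)\approx0.296$.

Section II reviews related work. Sections III and IV describe choosers and users. Section V treats general rich domains, including what survives without anonymity. Section VI treats the domains with parameter $\eta$, and Section VII discusses the results. The two longer proofs are in the appendices.

## II. Related Work

### A. Truthful and Private Mechanisms

Following [3], several studies use privacy to obtain incentives, or construct mechanisms with both properties [4]–[6]. The closest work to ours is [1], whose model we use. Its first theorem implies the bound $1/n$ for exactly truthful choosers on the unrestricted domain. That proof relies on users who are exactly indifferent between two favorites, and it derives a formula for the chooser. Our domains need not contain such users, and our proof uses no formula.

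### B. Social Choice Theory

Gibbard [7] shows that, on the unrestricted domain, truthful and Pareto efficient randomized rules are random dictatorships. Chatterji, Sen, and Zeng [8] give conditions on ordinal domains under which truthfulness and unanimity force the same conclusion. Leung, Lui, and Pass [10] prove an approximate version for anonymous, nearly unanimous rules. For anonymous rules, these results limit the power of one voter by identifying the rule. We give a necessary and sufficient condition for that power to vanish, with no efficiency or unanimity assumption, and it covers rules far from any random dictatorship.

For ranked ballots, Birrell and Pass [9] extend Gibbard's characterization to $\gamma=o(1/n^2)$. They also show that once $\gamma$ is large compared with $1/n$, every deterministic rule can be approximated. Our bound, for single-value ballots, is informative whenever $\gamma\to0$. Lederer [11] studies truthfulness for restricted sets of utilities, including users who strongly prefer their favorite, and asks how decisive a rule can be. Al-Najjar and Smorodinsky [12] bound influence on average over random votes, whereas differential privacy concerns the worst case.

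### C. Techniques

Our proof adapts Widman's hole-filling argument for Hölder continuity [13]. Referendums play the part that rank-one connections play in the study of differential inclusions [14]. Making an approximately truthful rule exactly truthful by mixing it with a strictly truthful one is a device of [4], [9]. Our non-anonymous example adapts the address function of Boolean complexity (see [15]). We know of no earlier form of Theorem 1 or of the exponents in Theorem 3.

## III. $\epsilon$ Voting Framework

### A. Voting Process

The ballot is $B=\{\epsilon_1<\dots<\epsilon_k\}$, with $k\ge2$ and $\epsilon_1>0$. A *chooser* for $n$ users is a map $g:B^n\to\Delta(B)$ from vote vectors to lotteries. It is *anonymous* if permuting the votes does not change its value. We write $(x,v_{-i})$ for $v$ with user $i$'s vote replaced by $x$, $\delta^x$ for the point mass at $x$, and $\pi$ for the uniform lottery.

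The *effect* of user $i$ switching from $y$ to $x$ is $g(x,v_{-i})-g(y,v_{-i})$. Effects lie in the space $H=\{A\in\mathbb R^B:\sum_zA_z=0\}$, which we equip with the total variation norm $\|A\|=\frac12\sum_z|A_z|$. For $A\in H$ and $u\in[0,1]^B$ we have $|u\cdot A|\le\|A\|$.

### B. Privacy and Influence

**Definition 1.** *The influence $I(g)$ is the largest norm of the effect of a switch.*

Thus $g$ is $(0,\delta)$ differentially private exactly when $I(g)\le\delta$. The notion used in [1] lets the chooser spend a share $\lambda$ of the budget it selects.

**Definition 2.** *For $\lambda>0$, $g$ is $(\lambda,B)$ differentially private if $g(v)_z\le e^{\lambda z}g(\hat v)_z$ for all $z\in B$ and all $v,\hat v$ that differ in one vote.*

Let $\phi_z=(e^{\lambda z}-1)^{-1}$ be the phantom weights of [1], and let $\Phi=\sum_z\phi_z$. The next lemma relates the two definitions.

**Lemma 1.** *Let $I=I(g)$.*

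*(a) If $g(v)_z\ge I\phi_z$ for all $v$ and $z$, then $g$ is $(\lambda,B)$ differentially private.*

*(b) The chooser $(g+I\phi)/(1+I\Phi)$ is $(\lambda,B)$ differentially private and is within $I\Phi$ of $g$ at every $v$.*

*(c) If $g$ is $(\lambda,B)$ differentially private, then $I\le\lambda\epsilon_k$.*

*Proof.* For (a), $g(v)_z\le g(\hat v)_z+I\le(1+1/\phi_z)g(\hat v)_z=e^{\lambda z}g(\hat v)_z$. The chooser in (b) has influence $I/(1+I\Phi)$, so (a) applies to it. It mixes $g$ with a fixed lottery of weight at most $I\Phi$. For (c), $g(\hat v)\ge e^{-\lambda\epsilon_k}g(v)$ in every coordinate, so $I\le1-e^{-\lambda\epsilon_k}\le\lambda\epsilon_k$. □

### C. Example Chooser Mechanisms

**Example 1.** Take a nonempty proper subset $S\subset B$ and $A\in H$ with $\|A\|=1/(2k)$. The *majority chooser* returns $\pi+A$ if more than half of the votes lie in $S$, and $\pi-A$ otherwise. All its probabilities are at least $1/(2k)$, and its influence is $1/k$ for every $n$.

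**Example 2.** Fix a default $w\in B$ and $\eta\in(0,1]$. If $r$ users vote for values other than $w$, the *amplified dictatorship* follows a uniformly chosen one of them with probability $(r/n)^\eta$, and otherwise returns $w$. A lone dissenter has an effect of norm $n^{-\eta}$. For $\eta=1$ this is the randomized dictatorship.

## IV. User Model and Truthfulness

A *domain* assigns to each $x\in B$ a nonempty set $U_x\subseteq[0,1]^B$ of utility functions that are maximized at $x$. A user with utility in $U_x$ has *type* $x$. The sets may overlap. For $A\in H$, define
$$\rho_x(A)=\sup_{u\in U_x}\max(0,-u\cdot A),$$
the most that a user of type $x$ can lose from the effect $A$. This function is subadditive, positively homogeneous, and $1$-Lipschitz.

**Definition 3.** *For $\gamma\in[0,1]$, $g$ is $\gamma$-truthful if every switch to a value $x$ has an effect $A$ with $\rho_x(A)\le\gamma$. It is truthful if it is $0$-truthful.*

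Every chooser is $I(g)$-truthful, which is the observation of [3].

**Definition 4.** *A domain is rich if, for each $x$, no nonzero $A\in H$ is orthogonal to all of $U_x$.*

Richness holds whenever each $U_x$ has an interior point. In particular, it holds for both domains of [1].

**Definition 5.** *A referendum is a nonempty proper subset $S\subset B$ together with a nonzero $A\in H$ such that $\rho_x(A)=0$ for all $x\in S$ and $\rho_y(-A)=0$ for all $y\notin S$.*

In words, $A$ is a change of lottery on which a user's type determines her side. Single-peaked preferences admit the referendum $A=\delta^{\epsilon_2}-\delta^{\epsilon_1}$, $S=B\setminus\{\epsilon_1\}$.

We will often *freeze* some users by fixing their votes. This preserves anonymity and $\gamma$-truthfulness for the rest. We also use three lemmas.

**Lemma 2.** *If $g$ is $\gamma$-truthful and $v'$ arises from $v$ when $\ell$ users switch to $x$, then $\rho_x(g(v')-g(v))\le\ell\gamma$.*

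*Proof.* Switch the users one at a time and use subadditivity. □

**Lemma 3.** *(a) If there is no referendum, there is $\kappa\in(0,1]$ such that, for all nonempty proper $S\subset B$ and all $A\in H$,*
$$\kappa\|A\|\le\max\Big(\max_{x\in S}\rho_x(A),\ \max_{y\notin S}\rho_y(-A)\Big).\tag{1}$$
*(b) If the domain is rich, there are $\beta\ge1$ and vectors $\bar u_w\in[0,1]^B$ such that, for all $w\in B$ and $A\in H$,*
$$\|A\|\le\beta\big(\bar u_w\cdot A+2\rho_w(A)\big).\tag{2}$$

*Proof.* The right side of (1) is continuous, positively homogeneous, and positive on the unit sphere of $H$. Compactness gives (a).

For (b), choose $u^1,\dots,u^{k-1}\in U_w$ that are linearly independent as functionals on $H$, and let $\bar u_w$ be their average. The average of the $|u^j\cdot A|$ is a norm on $H$, so it is at least $\|A\|/\beta$ for some $\beta\geq1$. Finally, $|u^j\cdot A|\le u^j\cdot A+2\rho_w(A)$. □

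The last lemma shows that it is enough to study a lone dissenter. Let $J(m,\gamma)$ be the supremum of $\|g(x,w,\dots,w)-g(w,\dots,w)\|$ over all $x,w\in B$ and all anonymous $\gamma$-truthful choosers for $m$ users.

**Lemma 4.** *Let $\alpha\in(0,1]$, and suppose that $J(m,\gamma)\le C_0m^{-\alpha}(1+\gamma m)$ for all $m$ and $\gamma$. Then every anonymous $\gamma$-truthful chooser for $n$ users has $I(g)\le6kC_0(\gamma+1/n)^\alpha$.*

*Proof.* Fix $i$ and $v_{-i}$. Some $w$ receives at least $(n-1)/k$ votes in $v_{-i}$. Together with $i$, these voters number at least $\lceil n/k\rceil$. Let $m=\lceil(\gamma+k/n)^{-1}\rceil\le\lceil n/k\rceil$, and freeze everyone except $i$ and $m-1$ of the voters for $w$. Since $1/m\le k(\gamma+1/n)$ and $\gamma m\le2$, every $x$ satisfies
$$\|g(x,v_{-i})-g(w,v_{-i})\|\le J(m,\gamma)\le3kC_0(\gamma+1/n)^\alpha.$$
The triangle inequality then bounds any switch by $i$. □

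## V. Mechanisms Over Rich Domains

We begin with the characterization.

**Theorem 1.** *For a rich domain, the following are equivalent.*

*(i) There are constants $C>0$ and $\alpha\in(0,1]$ such that, for all $n$ and $\gamma$, every anonymous $\gamma$-truthful chooser for $n$ users satisfies*
$$I(g)\le C(\gamma+1/n)^\alpha.$$

*(ii) The domain admits no referendum.*

*When (ii) fails, there is a truthful anonymous chooser of influence $1/k$ for every $n$.*

*Proof.* ($\Longrightarrow$) Given a referendum $(S,A)$, rescale $A$ and form the majority chooser of Example 1. A user of type $x\in S$ weakly prefers $\pi+A$, and no vote does more than $x$ to bring it about. The same holds for the other types and $\pi-A$. The chooser is therefore truthful, and its influence is $1/k$.

($\Longleftarrow$) This direction is proved in Appendix A. □

There is thus no intermediate behavior: the worst influence of a truthful anonymous chooser either stays above a constant or decays polynomially. Lemma 1 turns the bound into pure privacy.

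**Corollary 1.** *On a rich domain with no referendum, let $g$ be anonymous and $\gamma$-truthful, and put $\delta=C(\gamma+1/n)^\alpha$.*

*(a) If all probabilities $g(v)_z$ are at least $\xi>0$, then $g$ is $(\lambda,B)$ differentially private for every $\lambda\ge\delta/(\xi\epsilon_1)$.*

*(b) For every $\lambda>0$, $g$ is within $\delta\Phi$, at every $v$, of an anonymous, $\gamma$-truthful, $(\lambda,B)$ differentially private chooser.*

*Proof.* For (a), use Lemma 1(a) and $\phi_z\le1/(\lambda\epsilon_1)$. For (b), use Lemma 1(b). Mixing with a fixed lottery preserves anonymity and $\gamma$-truthfulness. □

Kohli and Laskowski remark that some users may have single-troughed utilities, preferring either extreme to a compromise. Allowing for such users is enough to make privacy automatic.

**Corollary 2.** *Let $k\ge3$, and let $U_x$ contain all single-peaked and all single-troughed utilities in $[0,1]^B$ that are maximized at $x$, with ties allowed. Then Theorem 1(i) holds.*

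*Proof.* The domain is rich. Suppose $(S,A)$ is a referendum, and take neighboring values $z<z^+$ on opposite sides of it. The indicator of any interval containing both lies in $U_z\cap U_{z^+}$, so $A$ sums to zero on that interval. Comparing nested intervals shows that $A$ is a multiple of $\delta^{z^+}-\delta^z$.

If $z>\epsilon_1$, then $U_{\epsilon_1}$ contains both strict rankings of $z$ and $z^+$: take a decreasing utility, and one with its trough at $\epsilon_2$. If $z=\epsilon_1$, the same is true of $U_{\epsilon_k}$, using an increasing utility and one with its trough at $\epsilon_{k-1}$. That type cannot lie on either side, a contradiction. □

Without anonymity, a dictator has influence $1$. Still, only a few users can be exposed at any one vote vector. Write $I_i(v)=\max_x\|g(x,v_{-i})-g(v)\|$.

**Theorem 2.** *On a rich domain with no referendum, let $\alpha$ be as in Theorem 1. There is a constant $C'$ such that, for every $\gamma$-truthful chooser, every $v$, and every $m\le n$, the $m$-th largest of $I_1(v),\dots,I_n(v)$ is at most $C'(\gamma+1/m)^\alpha$.*

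*Proof.* Suppose $m$ users have $I_i(v)\ge\theta$. At least $m/k^2$ of them share both their vote $w$ and a maximizing deviation $x$. Freeze everyone else, and average the chooser over all permutations of this group. The result $\bar g$ is anonymous and $\gamma$-truthful.

For $i$ in the group, $A^i=g(v)-g(x,v_{-i})$ satisfies $\rho_w(A^i)\le\gamma$, so (2) gives $\theta\le\beta(\bar u_w\cdot A^i+2\gamma)$. The average of the $A^i$ is an effect of $\bar g$. Hence
$$\theta\le\beta\big(I(\bar g)+2\gamma\big)\le\beta\big(C(\gamma+k^2/m)^\alpha+2\gamma\big),$$
and $\gamma\le\gamma^\alpha$ completes the proof. □

## VI. Mechanisms Over Margin Domains

We now consider users who prefer their favorite by a definite margin.

**Definition 6.** *For $\eta\in(0,1]$, the margin domain has $U_x=\{u:u(x)=1\text{ and }0\le u(z)\le\eta\text{ for }z\ne x\}$.*

It is rich, because $U_x$ contains $\delta^x$ and each $\delta^x+\eta\delta^z$ with $z\neq x$. At $\eta=1$ it is the unrestricted domain, up to normalization.

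### A. The Threshold

**Proposition 1.** *The margin domain admits a referendum if and only if $\eta\le1/\lceil k/2\rceil$.*

*Proof.* The minimum of $u\cdot A$ over $U_x$ is $A_x-\eta\sum_{z\ne x}\max(-A_z,0)$. It follows that
$$\rho_x(A)=0\iff A_x\ge\eta\|A\|.\tag{3}$$
Summing (3) over each side of a referendum gives $\eta|S|\le1$ and $\eta(k-|S|)\le1$. Conversely, if both inequalities hold, let $A$ be the uniform lottery on $S$ minus the uniform lottery on its complement. This is a referendum by (3). □

On a long ballot, then, even slight interest in the other values makes privacy automatic. The rate, however, is not that of [1].

**Proposition 2.** *The amplified dictatorship with parameter $\eta$ is truthful on the margin domain with the same parameter. Its influence is at least $n^{-\eta}$.*

*Proof.* A switch between two values $y,x\ne w$ has as its effect a positive multiple of $\delta^x-\delta^y$, which is compatible with truthfulness.

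Now let a user switch from $w$ to $x$, raising the number of dissenters from $r$ to $r+1$. She is followed with probability $c=n^{-\eta}(r+1)^{\eta-1}$, while the weights of $w$ and of every earlier dissenter weakly fall. The effect is therefore $c(\delta^x-\nu)$ for a lottery $\nu$. By concavity,
$$\nu_w=\frac{(r+1)^\eta-r^\eta}{(r+1)^{\eta-1}}\ge\eta.$$
Every user of type $x$ weakly gains. A user of type $w$ gains at most $c(\eta-\nu_w)\le0$. The influence bound was noted in Example 2. □

### B. The Exact Exponent for Three Values

Let $k=3$ and $1/2<\eta<1$. Put
$$P=2\eta-1,\quad Q=1-\eta+\eta^2,\quad R=\eta(2-\eta),\qquad\sigma=\frac{PQ}{R^2},\quad\tau=\frac{Q^2}{R^2}.$$
Expanding gives
$$Q-P=(1-\eta)(2-\eta),\quad R^2-Q^2=P(1-\eta^2),\quad Q(P+Q)-R^2=\eta P^2.$$
Hence $0<\sigma<\tau<1<\sigma+\tau$, and there is a unique $\alpha=\alpha(\eta)\in(0,1)$ with
$$\sigma^{1/(1-\alpha)}+\tau^{1/(1-\alpha)}=1.\tag{4}$$
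Call the two summands $s$ and $t$. Then $s<t$, $\sigma=s^{1-\alpha}$, and $\tau=t^{1-\alpha}$, so
$$\sigma s^\alpha+\tau t^\alpha=s+t=1.\tag{5}$$

Label the three values $0,1,2$ in any order. Give $A\in H$ the coordinates
$$X=A_1+(1-\eta)A_2,\qquad Y=A_2+(1-\eta)A_1.$$
Call $A$ *admissible* for the switch $y\to x$ if $\rho_x(A)=\rho_y(-A)=0$. The admissible effects form a closed convex cone, and a chooser is truthful exactly when all its effects are admissible.

**Lemma 5.** *The admissible cones are*
$$\begin{aligned}0\to1:&\quad0\le\sigma Y\le(1-\tau)X,\\0\to2:&\quad0\le\sigma X\le(1-\tau)Y,\\1\to2:&\quad\tau X+\sigma Y\le0\le\sigma X+\tau Y.\end{aligned}$$

*Proof.* For $y\ne x$, let $u_{xy}=A_x+\eta A_y$. The four extreme points of $U_x$ evaluate $A$ as the two numbers $u_{xy}$, as $A_x$, and as $(1-\eta)A_x$. The two $u_{xy}$ sum to $(2-\eta)A_x$. So $\rho_x(A)=0$ exactly when both are nonnegative.

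Substituting $RA_1=X-(1-\eta)Y$ and $RA_2=Y-(1-\eta)X$ gives
$$u_{01}=-Y,\qquad u_{12}=\tfrac RQ(\tau X+\sigma Y),\qquad u_{10}=\tfrac RP\big((1-\tau)X-\sigma Y\big).$$
Exchanging $X$ and $Y$ gives $u_{02}$, $u_{21}$, and $u_{20}$.

Each switch imposes four inequalities, including the two displayed for it. For $0\to1$ and $0\to2$, the displayed pair implies $X,Y\ge0$. For $1\to2$ it implies $X\le0\le Y$, since $\tau>\sigma$. In each case these signs give the remaining two inequalities. □

**Theorem 3.** *On the margin domain with $k=3$ and $1/2<\eta<1$, the largest influence of an anonymous $\gamma$-truthful chooser for $n$ users is*
$$\Theta\big((\gamma+1/n)^{\alpha(\eta)}\big),$$
*uniformly in $n\ge1$ and $\gamma\in[0,1]$, with constants depending only on $\eta$. The lower bound is attained by choosers whose probabilities are all at least $1/6$.*

*Proof.* (Lower bound.) For real $a,b\ge0$ with $r=a+b$, let $G(a,b)\in H$ have coordinates
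$$(X,Y)=\begin{cases}\big((r^\alpha-\tau b^\alpha)/\sigma,\ b^\alpha\big)&a\le sr,\\(a^\alpha,\ b^\alpha)&a,b\ge sr,\\\big(a^\alpha,\ (r^\alpha-\tau a^\alpha)/\sigma\big)&b\le sr.\end{cases}$$
By (5), the pieces agree where they meet. We claim that $\partial_aG$, $\partial_bG$, and $\partial_bG-\partial_aG$ are admissible for $0\to1$, $0\to2$, and $1\to2$, respectively.

In the middle sector, these vectors are $\alpha$ times
$$(a^{\alpha-1},0),\qquad(0,b^{\alpha-1}),\qquad(-a^{\alpha-1},b^{\alpha-1}).$$
The first two are admissible by Lemma 5. The third is admissible when $\sigma/\tau\le(a/b)^{1-\alpha}\le\tau/\sigma$, which holds because $s/t\le a/b\le t/s$.

In the sector $a\le sr$, put $\omega=(b/r)^{1-\alpha}\in[\tau,1]$. The three vectors are $\alpha b^{\alpha-1}$ times
$$(\omega/\sigma,\ 0),\qquad\big((\omega-\tau)/\sigma,\ 1\big),\qquad(-\tau/\sigma,\ 1),$$
and each satisfies Lemma 5. The last sector is symmetric. Integrating along segments shows that the differences of $G$ between neighboring integer points are admissible.

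Let $N=\min(n,\lceil1/\gamma\rceil)$, with $N=n$ when $\gamma=0$. When $a$ users vote for $1$ and $b$ users vote for $2$, set
$$g=\pi+c\,\frac{G(a,b)}{\max(N,r)^\alpha}.$$
The map $G/r^\alpha$ is bounded, and its partial derivatives are $O(1/r)$. We can therefore choose $c>0$, depending only on $\eta$, so that all probabilities are at least $1/6$ and every switch within the region $r\ge N$ has an effect of norm at most $1/N$.

Switches within $r\le N$ are admissible. Other switches exist only when $N<n$, and then $1/N\le\gamma$. Hence $g$ is $\gamma$-truthful. A lone dissenter from $0$ has an effect of norm $c\|G(1,0)\|N^{-\alpha}$, and $1/N\ge\max(1/n,\gamma/2)\geq(\gamma+1/n)/3$.

(Upper bound.) This is proved in Appendix B. □

By Lemma 1(c), the share $\lambda$ in Corollary 1(a), taken with this exponent and $\xi=1/6$, is also optimal up to a constant factor.

Every exponent in $(0,1)$ occurs. Indeed, $q=1/(1-\alpha)$ is continuous in $\eta$. As $\eta\to1$, we have $\sigma\to1$, so $2\sigma^q\le1$ forces $q\to\infty$. As $\eta\to1/2$, we have $\sigma\to0$, while (4) gives
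$$\sigma^{q-1}\ge(1-\tau)/\sigma=(1-\eta^2)/Q\to1.$$
This forces $q\to1$.

### C. The Role of Anonymity

Theorem 2 might suggest that a non-anonymous chooser must protect all but a few users. This is false, because the exposed users can change with the votes.

**Proposition 3.** *On any margin domain with $\eta<1$, and for all large $n$, there is a truthful chooser in which all but $\lceil8\ln n\rceil$ users have $\max_vI_i(v)\ge(1-\eta)/17$.*

*Proof.* Let $\ell=\lceil8\ln n\rceil$. By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ covers at most a fraction $e^{-\ell/8}\le1/n$ of $\{\epsilon_1,\epsilon_2\}^\ell$. We can therefore greedily give each user $i>\ell$ a word $c^i$ in this cube, with pairwise distances at least $\ell/4$. Put
$$\omega_i=\max\Big(0,\ 1-\tfrac8\ell\operatorname{dist}\big((v_1,\dots,v_\ell),c^i\big)\Big).$$
At most one $\omega_i$ is positive. With $\theta=(1-\eta)/17$, define
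$$g(v)=\frac{1-\theta}{\ell}\sum_{j\le\ell}\delta^{v_j}+\theta\Big(\pi+\sum_{i>\ell}\omega_i(\delta^{v_i}-\pi)\Big).$$
A user $i>\ell$ only directs her own share, so she has no reason to lie. When $\omega_i=1$, her switches have norm $\theta$.

A lie by a user $j\le\ell$ costs her at least $(1-\theta)(1-\eta)/\ell\ge16\theta/\ell$ in the first term. It changes at most two weights, each by at most $8/\ell$, so it gains her at most $16\theta/\ell$ in the second. □

## VII. Discussion

We set out to learn when an incentive requirement already contains a privacy guarantee. On rich domains, the answer can be read from the preferences alone. If users can be sorted into two camps over one pair of lotteries, a majority vote between them is truthful and exposes a pivotal user. If they cannot, no truthful anonymous chooser, however intricate, lets a user remain pivotal as the electorate grows.

Richness cannot simply be dropped. Let $k=4$ and $U_{\epsilon_1}=\{\delta^{\epsilon_1}\}$, and let the other three types be unrestricted. Two of those three lie on the same side of any division, so (3) with $\eta=1$ rules out a referendum. Now discard the votes for $\epsilon_1$, add one phantom vote for each other value, and follow a random remaining vote. This chooser is truthful and anonymous, yet its influence is at least $1/6$ for every $n$.

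The format of the ballot also matters. If users submit full rankings, a majority vote between two fixed values is always truthful, so privacy is never automatic. Our results depend on the feature of [1] that each user names one value.

Finally, the exponent obtained in Appendix A deteriorates quickly with $k$, and we do not claim that it is sharp. The optimal exponent for margin domains with $k\ge4$ remains open.

## Appendix A: Proof of the ($\Longleftarrow$) Direction of Theorem 1

Let $\kappa$ and $\beta$ be as in Lemma 3, and put $d=k-1$ and $L=2^d$. We view an anonymous chooser as a function of the vote counts.

**Step 1: Show that counts with full support control unanimous ones.**

Let $r\ge1$ be an integer, let $g$ be an anonymous $\gamma$-truthful chooser for $Lr$ users, and let $p$ be a lottery. Suppose $\|g(h)-p\|\le D$ for every count vector $h$ whose $k$ entries are all at least $r$. We claim that every unanimous $h$ satisfies
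$$\|g(h)-p\|\le\kappa^{-d}(D+Lr\gamma).\tag{6}$$

For $0\le j\le d$, let $\mathcal H_j$ consist of the count vectors with exactly $j$ zero entries and all other entries at least $2^jr$. Let $D_j$ be the maximum of $\|g(h)-p\|$ over $\mathcal H_j$. Then $D_0\le D$, and $\mathcal H_d$ is the set of unanimous counts.

Take $h\in\mathcal H_j$ with $j\ge1$. Let $S$ be its set of zero entries, and put $A=p-g(h)$. For any $x\in S$ and $y\notin S$, moving $2^{j-1}r$ votes from $y$ to $x$ produces some $h'\in\mathcal H_{j-1}$. Lemma 2, applied in both directions, gives
$$\rho_x\big(g(h')-g(h)\big)\le2^{j-1}r\gamma,\qquad\rho_y\big(g(h)-g(h')\big)\le2^{j-1}r\gamma.$$
Since $g(h')$ is within $D_{j-1}$ of $p$, both $\rho_x(A)$ and $\rho_y(-A)$ are at most $D_{j-1}+2^{j-1}r\gamma$. This holds for all $x\in S$ and $y\notin S$, so (1) yields
$$\kappa D_j\le D_{j-1}+2^{j-1}r\gamma.$$
Iterating proves (6).

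**Step 2: Construct a monotone measure of distance from unanimity.**

Now let $g$ be anonymous and $\gamma$-truthful for $m$ users, and fix $w\in B$. From here on, $h$ lists only the $d$ counts of values other than $w$, and $|h|\le m$ is their sum. Thus $g(0)$ is the lottery when everyone votes for $w$. Define
$$f(h)=\bar u_w\cdot\big(g(0)-g(h)\big)+3\gamma|h|.$$
If $h\le h'$ in every coordinate, then $h$ arises from $h'$ when $|h'|-|h|$ users switch to $w$. Lemma 2 and (2) give
$$f(h')-f(h)\ \ge\ \beta^{-1}\|g(h)-g(h')\|+\gamma\big(|h'|-|h|\big).\tag{7}$$
In particular, $f$ is nondecreasing and $f\ge f(0)=0$.

**Step 3: Show that this measure grows geometrically.**

Let $\mathbf1$ be the all-ones vector, and put $F(r)=f(r\mathbf1)$. Take $r\ge1$ with $dLr\le m$, and let $E=F(Lr)-F(r)$. By (7), $E\ge\gamma d(L-1)r$. Hence $Lr\gamma\le2E$ and $dr\gamma\le E$. Also by (7) and monotonicity,
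$$\|g(h)-g(r\mathbf1)\|\le\beta E\qquad\text{whenever }r\mathbf1\le h\le Lr\mathbf1.$$

Freeze all but $Lr$ users at $w$. If the remaining users cast at least $r$ votes for every value, the resulting $h$ lies in this box. Step 1, with $p=g(r\mathbf1)$ and $D=\beta E$, therefore gives
$$\|g(0)-g(r\mathbf1)\|\le\kappa^{-d}(\beta+2)E.$$
It follows that
$$F(r)\le\|g(0)-g(r\mathbf1)\|+3\gamma dr\le ME,\qquad M=\kappa^{-d}(\beta+2)+3.$$
Setting $\alpha=\log_L(1+1/M)\in(0,1]$, we obtain $F(Lr)\ge L^\alpha F(r)$.

**Step 4: Deduce the bound on influence.**

Suppose $m\ge d$, and let $j\ge0$ be the largest integer with $dL^j\le m$. Then $L^j>m/(dL)$ and $F(L^j)\le1+3\gamma m$. Applying Step 3 $j$ times gives
$$F(1)\le(dL/m)^\alpha(1+3\gamma m).$$
If $|h|=1$, then $h\le\mathbf1$, so (7) gives
$$\|g(h)-g(0)\|\le\beta F(1)\le3\beta dL\,m^{-\alpha}(1+\gamma m).$$
For $m<d$, the last expression exceeds $1$, so it is again an upper bound. It therefore bounds $J(m,\gamma)$ for all $m$ and $\gamma$, and Lemma 4 completes the proof. □

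## Appendix B: Proof of the Upper Bound in Theorem 3

**Step 1: Derive a recurrence for truthful choosers.**

Let $g$ be truthful and anonymous for $m$ users. Write $g(a,b)$ for its value when $a$ users vote for $1$, $b$ users vote for $2$, and the rest vote for $0$. Let $X(a,b)$ and $Y(a,b)$ be the coordinates of $g(a,b)-g(0,0)$. The cones of Lemma 5 are convex, so they also contain the effect of a group making the same switch. For $a+b\le m$,
$$\begin{aligned}Y(0,a+b)&\ge\sigma X(0,a+b)+\tau Y(0,a+b)\\&\ge\sigma X(a,b)+\tau Y(a,b)\\&\ge\sigma X(a,0)+\tau Y(0,b).\end{aligned}$$
The first line uses the cone for $0\to2$, and the second uses the cone for $1\to2$. The third holds because switches away from $0$ never decrease $X$ or $Y$. Exchanging the labels $1$ and $2$ gives
$$X(a+b,0)\ge\sigma Y(0,a)+\tau X(b,0).$$

Put $\psi(r)=X(r,0)+Y(0,r)$. Adding the two inequalities,
$$\psi(a+b)\ge\sigma\psi(a)+\tau\psi(b).\tag{8}$$
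The function $\psi$ is nondecreasing, with $\psi(0)=0$. Moreover $\psi\le2$, since $-X$ and $-Y$ are changes in the expected value of a utility in $[0,1]^B$.

**Step 2: Solve the recurrence.**

Extend $\psi$ to $[0,m]$ by linear interpolation. Then (8) holds for real $a,b\geq0$ with $a+b\le m$. To see this, let $Z$ be uniform on $[0,1)$, and set
$$a'=\lfloor a+Z\rfloor,\qquad b'=\lfloor a+b+Z\rfloor-a'.$$
The variables $a'$, $b'$, and $a'+b'$ are unbiased roundings of $a$, $b$, and $a+b$ to adjacent integers. Taking expectations in (8) at $(a',b')$ gives the extension.

We claim that $\psi(r)\ge(sr)^\alpha\psi(1)$ for $1\le r\le m$. For $r\le1/s$, this follows from monotonicity. For $r>1/s$, both $sr$ and $tr$ lie in $[1,tr]$. We may thus use induction on the least $j$ with $r\le t^{-j}/s$. By (8) and (5),
$$\psi(r)\ge\sigma\psi(sr)+\tau\psi(tr)\ge(sr)^\alpha\psi(1)\,(\sigma s^\alpha+\tau t^\alpha)=(sr)^\alpha\psi(1).$$

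Hence $\psi(1)\le2(sm)^{-\alpha}$. Lemma 5 gives $0\le X(1,0)\le\psi(1)$ and $0\le Y(1,0)\le(1-\tau)\psi(1)/\sigma$. Since $X$ and $Y$ are linear coordinates on $H$ and the labels were arbitrary,
$$J(m,0)\le C_1m^{-\alpha}$$
for a constant $C_1$ depending only on $\eta$.

**Step 3: Extend the bound to approximately truthful choosers.**

Let $g$ be anonymous and $\gamma$-truthful for $m$ users. With $c=\gamma/(1-\eta)$, define
$$\tilde g(v)=\frac{g(v)+c\sum_i\delta^{v_i}}{1+cm}.$$
A lie gains at most $\gamma$ from the first term of the numerator and loses at least $c(1-\eta)=\gamma$ from the second. So $\tilde g$ is truthful and anonymous.

The effect under $g$ of a switch from $w$ to $x$ is $1+cm$ times its effect under $\tilde g$, minus $c(\delta^x-\delta^w)$. Using $c\le cm\cdot m^{-\alpha}$, we obtain
$$J(m,\gamma)\le(1+cm)C_1m^{-\alpha}+c\le\frac{C_1+1}{1-\eta}\,m^{-\alpha}(1+\gamma m).$$
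Lemma 4 now gives the upper bound. □
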